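\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\spr}{spr}

\title{Positive Definiteness of Shortest Path Distance Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when a function of the shortest path distance $d$ on a graph is a positive definite kernel. The exponential kernel $e^{-\lambda d}$ is known to be valid for all $\lambda$ on trees and cycles, and to fail for some $\lambda$ once two points are joined by three disjoint paths. Feragen and Hauberg (COLT 2016) asked for the probability that a geodesic kernel $e^{-\lambda d^q}$ gives a positive definite matrix on random data at a given bandwidth.

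We show that on \emph{every} network, $e^{-\lambda d}$ is positive definite when $\lambda$ exceeds the \emph{entropy} of the network, the growth rate of its non-backtracking walks. This holds for any number of sample points placed anywhere on the edges. The bound is sharp, and it yields an exact description of the distance kernels that are valid on all networks of given entropy. For the random graph $G(n,c/n)$ with $c>1$, we answer the question of Feragen and Hauberg for every exponent $q$. There is a sharp threshold, at $\lambda=(\log c)(\log_c n)^{1-q}$ for $q\le 1$ and at $\lambda\sim\frac12\log\log n$ for $q>1$.

The method extends to manifolds. In particular, the geodesic Riesz kernel $d^{-s}$, $0<s<m$, is valid on all closed manifolds of dimension $m\ge3$ and nonnegative Ricci curvature if and only if $s\ge m-2$.
\end{abstract}

\section{Introduction}

Kernel regression, support vector machines and Gaussian process models all require a positive semidefinite (PSD) kernel matrix. In Euclidean space, the kernel $e^{-\lambda\|x-y\|^q}$ has this property for all $\lambda>0$ and $0<q\le2$ \cite{Sch38}. When the data lie on a graph or a manifold, it is natural to keep the formula and substitute the shortest path distance. The resulting matrix need not be PSD, and one would like to know in advance when it is.

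\subsection{Distance Kernels on Metric Spaces}

Feragen, Lauze and Hauberg \cite{FLH15} showed that validity for \emph{all} $\lambda$ is a strong restriction on a geodesic space. For $q=2$ the space must be flat. For $q=1$ its metric must be of negative type, which they found experimentally to fail for the shortest path metrics used in manifold learning. A learning method only needs a range of bandwidths, however. Feragen and Hauberg \cite{FH16} therefore posed the problem of finding the probability of a positive definite kernel matrix on a finite random sample, in terms of the geometry of the space.

Subsequent work has concentrated on manifolds, and has mostly identified further obstructions \cite{DMO23,Li23,DMOS23,Li26}. A separate line of work builds kernels from the Laplacian \cite{SK03,BTMD20,BSW24}. These kernels are always valid, but in general they are not functions of the distance.

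\subsection{Kernels on Networks}

We focus on graph metrics. We allow data points in the interior of edges, as in spatial statistics on road and river systems.

\begin{definition}[Network]
A network is a finite simple graph $G=(V,E)$ in which each edge $e$ is a line segment of length $\ell_e>0$. Its points are the vertices and the interior points of the edges, and $d$ is the shortest path distance between points. A kernel $f(d)$ is \emph{valid} on $G$ if the matrix $[f(d(x_i,x_j))]_{i,j}$ is PSD for every finite set of points.
\end{definition}

The kernel $e^{-\lambda d}$ is valid for every $\lambda$ on trees \cite{Haa79}. Anderes, M{\o}ller and Rasmussen \cite{AMR20} extend this to networks obtained by gluing trees and cycles at single points. They also show that it fails for some $\lambda$ if two points are joined by three internally disjoint paths, and for general networks they replace $d$ by the resistance metric. Baddeley et al.\ \cite{BNRM17} document how scarce statistical models based on $d$ itself are once a network has loops.

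The standard sufficient condition on a general space is diagonal dominance. It applies to $n$ points with minimum distance $\delta$ when $\lambda>\log(n-1)/\delta$ \cite{Lei13}, and so gives no fixed bandwidth that works as the sample grows. Even on the vertices of a sparse random graph it requires $\lambda\ge(1-o(1))\log\log n$, because of the vertices of largest degree.

\subsection{Our Contributions}

A walk is \emph{non-backtracking} if it never returns immediately along the edge it has just used. The \emph{entropy} $h(G)$ is the exponential growth rate of the number of such walks as a function of their length. It is a property of the network alone and does not depend on the sample.

\begin{theorem}[Main Theorem -- Informal]\label{thm:intro1}
On every network $G$, the kernel $e^{-\lambda d}$ is valid for all $\lambda\ge h(G)$. Moreover, a continuous function $f$ gives a valid kernel on all connected networks of entropy at most $h_0$ if and only if it is a nonnegative mixture of a constant and the functions $e^{-\lambda t}$ with $\lambda\ge h_0$.
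\end{theorem}

For $\lambda>h(G)$ the matrix is strictly positive definite on distinct points. So the probability asked for in \cite{FH16} equals one, for every sample size and every atomless distribution on the network. The bound cannot be lowered on the complete bipartite graph $K_{a,a}$. It is also asymptotically exact on a typical sparse graph, where we find the threshold for all exponents.

\begin{theorem}[Sharp Thresholds]\label{thm:intro2}
Fix $c>1$, $q>0$ and $\epsilon\in(0,1)$. Let $G\sim G(n,c/n)$ have unit edge lengths, let $\bK=[e^{-\lambda d(u,v)^q}]_{u,v\in V}$, and set
\[
\lambda^*=\begin{cases}(\log c)\,(\log_c n)^{1-q}&\text{if } q\le1,\\[2pt] \frac12\log\big(\log n/\log\log n\big)&\text{if } q>1.\end{cases}
\]
With probability tending to one, $\bK$ is positive definite for all $\lambda\ge(1+\epsilon)\lambda^*$ and has a negative eigenvalue for all $0<\lambda\le(1-\epsilon)\lambda^*$. For $q>1$ the same holds with $\lambda^*\pm\epsilon$ in place of $(1\pm\epsilon)\lambda^*$.
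\end{theorem}

Thus $q=1$ is the only exponent for which a bandwidth independent of $n$ can be used.

Our argument also gives an explicit valid distance kernel on every closed Riemannian manifold (Theorem \ref{thm:manifold}). In dimension two and higher this kernel is unbounded on the diagonal. It defines a discrepancy between densities but not a Gram matrix, so we do not address the question of \cite{FH16} for bounded kernels on manifolds.

\subsection{Our Techniques}

The entry $\bK_{u,v}=e^{-\lambda d(u,v)}$ is the \emph{maximum} of $e^{-\lambda\ell(w)}$ over non-backtracking walks $w$ from $u$ to $v$. The corresponding \emph{sum} is well understood. By the Ihara--Bass identity it is the inverse of a sparse matrix $\bH$, the Bethe Hessian, which is positive definite when the sum converges \cite{WF09,SKZ14}. The maximum can be far from the sum, so we do not try to bound their difference. We use only a sign condition: the triangle inequality implies that $\bI-\bH\bK$ has nonnegative entries. By the Perron--Frobenius theorem, used as in the theory of M-matrices \cite{BP94}, the ratio $\x^T\bK\x/\x^T\bH^{-1}\x$ is then minimized at a nonnegative vector. At such a vector it is clearly positive.

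The lower bound for random graphs with $q\le1$ has a different source. Each vertex has a growth factor that describes the size of its large neighborhoods. The law of the distance between two vertices depends on the product of their growth factors \cite{EHH08,RW10}. Since distances are integers, the expected kernel value is a power of this product times a function that is periodic in its logarithm. Positive semidefiniteness would force the periodic function to be constant, and we show that it is not.

\section{Background and Problem Formulation}

We first collect the known results that we use, and then define the entropy.

\subsection{Notation and Technical Tools}

Matrices and vectors are in boldface. We write $\|\cdot\|$ for the spectral norm, $\spr(\cdot)$ for the spectral radius and $\preceq$ for the Loewner order. Between different components we set $d=\infty$ and $e^{-\infty}=0$. An event holds \emph{with high probability} if its probability tends to one as $n\to\infty$. Implied constants may depend on $c$ and $q$.

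\begin{fact}[Perron--Frobenius \cite{BP94}]\label{fact:pf}
If a square matrix $\bN$ has nonnegative entries, then $\spr(\bN)$ is an eigenvalue of $\bN$ and has an eigenvector with nonnegative entries.
\end{fact}

\begin{fact}[Schur Products \cite{BCR84}]\label{fact:schur}
Entrywise products of PSD matrices are PSD. Hence, if $[e^{-\lambda d(u,v)^q}]$ fails to be PSD for all $\lambda\in[\Lambda/2,\Lambda]$, then it fails for all $\lambda\in(0,\Lambda]$, since each such $\lambda$ has an integer multiple in $[\Lambda/2,\Lambda]$.
\end{fact}

\begin{fact}[Bernstein--Widder \cite{BCR84}]\label{fact:bw}
Let $f:[0,\infty)\to\R$ be bounded and continuous, with $[f(t_i+t_j)]_{i,j}$ PSD for all finite sequences $t_i\ge0$. Then $f(t)=\int e^{-\lambda t}\,d\mu(\lambda)$ for a finite nonnegative measure $\mu$ on $[0,\infty)$.
\end{fact}

The non-backtracking matrix $\bB$ of a graph is indexed by directed edges. Its entry at $(u\to v,\,v\to w)$ is one if $w\ne u$, and all other entries are zero.

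\begin{fact}[Sparse Random Graphs]\label{fact:er}
Fix $c>1$ and let $G\sim G(n,c/n)$ have adjacency matrix $\bA$ and maximum degree $\Delta$. The following limits hold in probability.
\begin{enumerate}
\item[(a)] $\spr(\bB)\to c$ \cite{BLM18}.
\item[(b)] $\Delta\log\log n/\log n\to1$ and $\|\bA\|/\sqrt\Delta\to1$ \cite{KS03}.
\item[(c)] For fixed $R$, the empirical distribution of the radius $R$ neighborhoods of the vertices converges to the law of the first $R$ generations of a Galton--Watson tree with Poisson$(c)$ offspring \cite{Hof24}.
\end{enumerate}
\end{fact}

\subsection{The Entropy of a Network}

A walk $w=(v_0,\dots,v_t)$, $t\ge0$, is non-backtracking if $v_{i+1}\ne v_{i-1}$ for $0<i<t$. Its length $\ell(w)$ is the sum of the lengths of its edges. Define
\[
h(G)=\inf\Big\{\lambda>0:\ \sum_{w\text{ non-backtracking}}e^{-\lambda\ell(w)}<\infty\Big\}.
\]
This is the volume growth rate of the universal covering tree. The sum converges exactly when $\bB$, with the column of each edge $e$ scaled by $e^{-\lambda\ell_e}$, has spectral radius below one. So $h(G)$ can be computed by bisection. For unit lengths, $h(G)=\log\max\{1,\spr(\bB)\}$. Trees and cycles have entropy zero.

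Subdividing edges changes neither $d$ nor $h(G)$. Indeed, only finitely many non-backtracking walks of the subdivided graph avoid the original vertices. Trim each other walk to the part between its first and last original vertices. This maps onto the non-backtracking walks of $G$, with boundedly many preimages and a bounded change in length.

\section{Main Results}

We now prove the positive results. We begin with general networks and then treat random graphs and manifolds.

\subsection{Sums and Maxima over Walks}

Fix $\lambda>0$ and put $\rho_e=e^{-\lambda\ell_e}$. The Bethe Hessian is the symmetric matrix $\bH\in\R^{V\times V}$ given by
\begin{equation}\label{eq:H}
(\bH\x)_u=\x_u-\sum_{e=\{u,u'\}\in E}\frac{\rho_e(\x_{u'}-\rho_e\x_u)}{1-\rho_e^2}.
\end{equation}
The first lemma is a form of the weighted Ihara--Bass identity \cite{WF09}. We include a proof for completeness.

\begin{lemma}\label{lem:sum}
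Let $\lambda>h(G)$, and let $\bW_{u,v}$ be the sum of $e^{-\lambda\ell(w)}$ over all non-backtracking walks from $u$ to $v$. Then $\bH\bW=\bI$ and $\bH$ is positive definite.
\end{lemma}

\begin{proof}
Fix $v$. For an edge $e=\{u,u'\}$, let $a_{u\to u'}$ be the contribution to $\bW_{u,v}$ of the walks whose first step goes to $u'$. Such a walk continues with any non-backtracking walk from $u'$ to $v$ that does not begin with a step to $u$. Hence
\[
a_{u\to u'}=\rho_e(\bW_{u',v}-a_{u'\to u}),\qquad a_{u'\to u}=\rho_e(\bW_{u,v}-a_{u\to u'}).
\]
Solving gives $a_{u\to u'}=\rho_e(\bW_{u',v}-\rho_e\bW_{u,v})/(1-\rho_e^2)$. Since $\bW_{u,v}=\bI_{u,v}+\sum_{u'}a_{u\to u'}$, we get $\bH\bW=\bI$.

So the symmetric matrix $\bH$ is invertible for all $\lambda>h(G)$. It is continuous in $\lambda$ and tends to $\bI$ as $\lambda\to\infty$. Its eigenvalues are therefore positive throughout this range.
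\end{proof}

When the sum over walks is replaced by the maximum, the identity becomes an inequality.

\begin{lemma}\label{lem:max}
For any $\lambda>0$, let $\bK=[e^{-\lambda d(u,v)}]_{u,v\in V}$. Then $\bI-\bH\bK$ has nonnegative entries.
\end{lemma}

\begin{proof}
By \eqref{eq:H}, $(\bH\bK)_{u,v}=\bK_{u,v}-\sum_{e\ni u}b_e$, where for $e=\{u,u'\}$,
\[
b_e=\frac{\rho_e(\bK_{u',v}-\rho_e\bK_{u,v})}{1-\rho_e^2}.
\]
The triangle inequality $d(u',v)\le\ell_e+d(u,v)$ gives $b_e\ge0$. This proves the claim when $u=v$, and also when $u$ and $v$ lie in different components. Otherwise, let $e=\{u,u'\}$ be the first edge of a shortest path from $u$ to $v$. Then $\rho_e\bK_{u',v}=\bK_{u,v}$, so $b_e=\bK_{u,v}$ and $(\bH\bK)_{u,v}\le0$.
\end{proof}

\subsection{The Entropy Bound}

\begin{theorem}[Positive Definiteness Above the Entropy]\label{thm:main}
Let $G$ be a network and $\lambda>h(G)$. Let $\sigma>0$ be the smallest eigenvalue of $\bH$. Then $\bK=[e^{-\lambda d(u,v)}]_{u,v\in V}$ satisfies
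\begin{equation}\label{eq:sandwich}
\sigma\,\bH^{-1}\preceq\bK\preceq2\,\bH^{-1}.
\end{equation}
Moreover, $[e^{-\lambda d(x_i,x_j)}]_{i,j}$ is positive definite for any distinct points $x_1,\dots,x_n$ of $G$. By continuity, the kernel is also valid at $\lambda=h(G)$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:sum}, $\bH$ is positive definite. So $\bH\bK$ is similar to the symmetric matrix $\bH^{1/2}\bK\bH^{1/2}$ and has real eigenvalues. Let $\mu$ be the smallest. Then $1-\mu$ is the largest eigenvalue of $\bN=\bI-\bH\bK$.

By Lemma \ref{lem:max} and Fact \ref{fact:pf}, $1-\mu=\spr(\bN)$, and there is a unit vector $\x$ with nonnegative entries such that $\bH\bK\x=\mu\x$. The matrix $\bK$ has nonnegative entries and unit diagonal, so
\[
1\le\x^T\bK\x=\mu\,\x^T\bH^{-1}\x.
\]
As $0<\x^T\bH^{-1}\x\le1/\sigma$, we obtain $\mu\ge\sigma$. Since $\spr(\bN)=1-\mu$, all eigenvalues of $\bH^{1/2}\bK\bH^{1/2}$ lie in $[\mu,2-\mu]$. This gives \eqref{eq:sandwich}.

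For the second claim, subdivide the edges so that every $x_i$ is a vertex. This preserves $d$ and $h(G)$. The matrix in question is a principal submatrix of the kernel matrix of the subdivided graph, which is positive definite by \eqref{eq:sandwich}.
\end{proof}

\subsection{Sparse Random Graphs}

Fix $c>1$ and put $L=\lfloor\log_cn\rfloor$. Let $Z_t(u)$ be the number of vertices at distance exactly $t$ from $u$. We use the following branching process estimates here and in Section \ref{sec:lower}.

\begin{lemma}\label{lem:growth}
Let $n-n^{3/4}\le n'\le n$, let $u$ be a vertex of $G(n',c/n)$, and write $Z_t=Z_t(u)$.
\begin{enumerate}
\item[(a)] For all $t$, $\E Z_t\le c^t$ and $\E\exp(s_0c^{-t}Z_t)\le e$, where $s_0=\min\{\frac12,\frac{c-1}4\}$.
\item[(b)] For $0\le R\le t\le3L/4$, $\;\E|c^{-t}Z_t-c^{-R}Z_R|=O(c^{-R/2}+n^{-1/5})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $p=c/n$ and $S_t=Z_0+\dots+Z_t$. Given the past, $Z_{t+1}$ is binomial with parameters $n'-S_t$ and $1-(1-p)^{Z_t}$. It is stochastically dominated by $\mathrm{Bin}(nZ_t,p)$. We can thus couple so that $Z_t\le Y_t$ for all $t$, where $Y_t$ is a Galton--Watson process with $\mathrm{Bin}(n,p)$ offspring. In particular $\E Z_t\le\E Y_t=c^t$.

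Put $\phi_t(s)=\E\exp(sc^{-t}Y_t)$. Since $e^y-1\le y+y^2$ on $[0,1]$, we have $\phi_{t+1}(s)\le\phi_t(s+s^2c^{-t-1})$ for $0\le s\le1$. Iterate this down to $t=0$, starting from $s_0$. By induction the argument stays at most $2s_0\le1$, because the increments total at most $4s_0^2/(c-1)\le s_0$. This proves (a).

The process $c^{-t}Y_t$ is a martingale whose increment from $t$ to $t+1$ has variance at most $c^{-t-1}$. Hence $\E|c^{-t}Y_t-c^{-R}Y_R|=O(c^{-R/2})$ and $\E S_t^2=O(c^{2t})$. Using $1-(1-p)^z\ge pz(1-pz)$,
\[
\E Z_{t+1}\ge c\,\E\Big[Z_t\Big(1-n^{-1/4}-\frac{(1+c)S_t}n\Big)\Big]\ge c\,\E Z_t-O\Big(c^tn^{-1/4}+\frac{c^{2t}}n\Big).
\]
Dividing by $c^{t+1}$ and summing gives $c^{-t}\E(Y_t-Z_t)=O(Ln^{-1/4})$ for $t\le3L/4$. This proves (b).
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:intro2}]
\emph{Case $q=1$.} By Fact \ref{fact:er}(a), $h(G)\to\log c$ in probability. Apply Theorem \ref{thm:main}.

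\emph{Case $q<1$.} By Lemma \ref{lem:growth}(a) and a union bound, with high probability $Z_t(u)=O(c^t\log n)$ for all $u$ and all $t\le L$. We have $\lambda^*t^q\ge t\log c$ for $t\le L$, and $\lambda^*(L+1)^q\ge\log n$. So for $\lambda\ge(1+\epsilon)\lambda^*$, the off-diagonal entries in each row of $\bK$ sum to at most
\[
ne^{-\lambda(L+1)^q}+O(\log n)\sum_{t=1}^Lc^te^{-\lambda t^q}\le n^{-\epsilon}+O(L\log n)\,e^{-\epsilon\lambda^*}=o(1).
\]
Thus $\bK$ is positive definite.

\emph{Case $q>1$.} Let $\bA_t$ be the indicator matrix of the pairs at distance $t$. Apply Lemma \ref{lem:sum} with $\rho_e=\rho=1/(2\|\bA\|)$. By Fact \ref{fact:er}, with high probability $\rho\le\frac12$ and $\log(1/\rho)>h(G)$. Then $\bH\succeq\bI-\frac\rho{1-\rho^2}\bA\succeq\frac13\bI$, so $\|\bW\|\le3$. Since $0\le\rho^t\bA_t\le\bW$ entrywise, $\|\bA_t\|\le3(2\|\bA\|)^t$.

Now let $\lambda\ge\lambda^*+\epsilon$. By Fact \ref{fact:er}(b), with high probability $e^{-\lambda}\|\bA\|\le e^{-\epsilon/2}$. For $t\ge2$ we have $t^q-t\ge(2^{q-1}-1)t$. As $\lambda^*\to\infty$,
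\[
\|\bK-\bI\|\le e^{-\lambda}\|\bA\|+3\sum_{t\ge2}2^te^{-\lambda(t^q-t)}\le e^{-\epsilon/2}+o(1)<1.\qedhere
\]
\end{proof}

\subsection{Manifolds}

On a manifold, the operator $\lambda^2-\Delta_\M$ takes the place of $\bH$. A lower bound on the Ricci curvature supplies the analogue of Lemma \ref{lem:max}, as in the comparison theorem of Cheeger and Yau \cite{CY81}. We call an integrable kernel $k$ valid if $\iint k(x,y)\phi(x)\phi(y)\,dx\,dy\ge0$ for all smooth real $\phi$. Geodesic Riesz kernels on projective spaces were studied in \cite{BMN24} through harmonic analysis. The following result needs no symmetry.

\begin{theorem}[Distance Kernels on Manifolds]\label{thm:manifold}
\leavevmode
\begin{enumerate}
\item[(a)] Let $\M$ be a closed connected Riemannian manifold of dimension $m\ge2$ with $\mathrm{Ric}\ge-(m-1)\tau^2$, where $\tau\ge0$. For $\lambda>0$, let $\gamma_\lambda(r)$ be the radial Green function of $\lambda^2-\Delta$ on the simply connected $m$-dimensional space of constant curvature $-\tau^2$. Then $\gamma_\lambda(d)$ is valid on $\M$.
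\item[(b)] Let $m\ge3$ and $0<s<m$. The kernel $d^{-s}$ is valid on every closed connected $m$-manifold with $\mathrm{Ric}\ge0$ if and only if $s\ge m-2$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Put $\eta(r)=(m-1)\tau\coth(\tau r)$, or $(m-1)/r$ if $\tau=0$. The function $\gamma=\gamma_\lambda$ is positive and decreasing. It solves $\gamma''+\eta\gamma'=\lambda^2\gamma$, and $-r^{m-1}\gamma'(r)\to1/|S^{m-1}|$ as $r\to0$. Let $K$ be the integral operator with kernel $\gamma(d)$, which is bounded on $L^2$ and on $L^\infty$. Let $H=\lambda^2-\Delta_\M$.

Take polar coordinates at a point $y$, with volume density $J(r,\theta)$ and cut distance $r_\theta$. Bishop's inequality gives $\partial_rJ\le\eta J$ for $r<r_\theta$. As $\gamma'\le0$, it follows that $\partial_r(\gamma'J)\ge\lambda^2\gamma J$. The function $\gamma(d(y,\cdot))$ and its gradient are integrable. So for smooth $\phi\ge0$,
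\[
(KH\phi)(y)=\int_{S^{m-1}}\int_0^{r_\theta}\big(\gamma'\partial_r\phi+\lambda^2\gamma\phi\big)J\,dr\,d\theta\le\int_{S^{m-1}}\big[\gamma'J\phi\big]_0^{r_\theta}\,d\theta\le\phi(y).
\]
Hence $N=I-KH$ maps nonnegative smooth functions to nonnegative functions. Since $N1\le1$, it does not increase the supremum norm.

The operator $N$ is symmetric for the inner product $\langle H\cdot,\cdot\rangle$, and so is the heat semigroup $P_t$. For $t>0$, $P_tNP_t$ is therefore compact and self-adjoint on the first order Sobolev space with this inner product. Its eigenfunctions with nonzero eigenvalue are smooth, and it does not increase the supremum norm. So its eigenvalues lie in $[-1,1]$, and for all smooth $\phi$,
\[
\langle HP_t\phi,NP_t\phi\rangle\le\langle H\phi,\phi\rangle.
\]
Letting $t\to0$ gives $\langle H\phi,KH\phi\rangle\ge0$. Every smooth function has the form $H\phi$, which proves (a).

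(b) For $\tau=0$ we have $\gamma_\lambda(r)=\lambda^{m-2}\gamma_1(\lambda r)$. So for $m-2<s<m$, the integral $\int_0^\infty\gamma_\lambda(r)\lambda^{s-m+1}d\lambda$ converges and is a positive multiple of $r^{-s}$. Also, $\gamma_\lambda(r)$ increases to a positive multiple of $r^{2-m}$ as $\lambda\to0$. Sufficiency now follows from (a).

Let $s<m-2$ and consider the flat torus $\R^m/\mathbb Z^m$. A valid kernel $d^{-s}$ would require all Fourier coefficients of $|x|^{-s}$ on $[-\frac12,\frac12]^m$ to be nonnegative. Let $\chi$ be a smooth radial cutoff that equals one near the origin and is supported in $|x|\le\frac14$. At frequency $(j,0,\dots,0)$, the part $\chi|x|^{-s}$ contributes $O(j^{s-m})=o(j^{-2})$. Integrating $(1-\chi)|x|^{-s}$ over $x_2,\dots,x_m$ gives a smooth even function $F(x_1)$ with $F'(\frac12)<0$. By two integrations by parts, it contributes $2(-1)^jF'(\frac12)/(2\pi j)^2+o(j^{-2})$. The coefficient is thus negative for large even $j$.
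\end{proof}

\section{Lower Bounds}\label{sec:lower}

We first show that Theorem \ref{thm:main} accounts for every kernel whose validity follows from a bound on the entropy. We then complete the proof of Theorem \ref{thm:intro2}.

\subsection{Networks of Bounded Entropy}

Stars were used to constrain distance kernels in \cite{AMR20}, and complete bipartite graphs are standard counterexamples to positive definiteness \cite{Lei13}. Together they are the only obstructions we need.

\begin{theorem}[Classification]\label{thm:class}
Let $h_0\ge0$ and let $f:[0,\infty)\to\R$ be continuous. Then $f(d)$ is valid on every connected network with $h(G)\le h_0$ if and only if $f(t)=\int e^{-\lambda t}d\mu(\lambda)$ for a finite nonnegative measure $\mu$ on $\{0\}\cup[h_0,\infty)$.
\end{theorem}

\begin{proof}
Sufficiency follows from Theorem \ref{thm:main}. For necessity, two points on a segment show that $|f|\le f(0)$. Next take a star with $k$ long edges, which has entropy zero. On each edge, place coefficient $x_i/k$ at distance $t_i$ from the center. The quadratic form is
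\[
\frac1k\sum_{i,j}x_ix_jf(|t_i-t_j|)+\Big(1-\frac1k\Big)\sum_{i,j}x_ix_jf(t_i+t_j)\ge0.
\]
Letting $k\to\infty$ and applying Fact \ref{fact:bw} gives $f(t)=\int e^{-\lambda t}d\mu(\lambda)$ with $\mu$ on $[0,\infty)$.

Now take $K_{a,a}$ with edge length $T$ and $a=1+\lfloor e^{h_0T}\rfloor$. Its entropy is $\log(a-1)/T\le h_0$. The vector equal to $1$ on one side and $-1$ on the other is an eigenvector of the kernel matrix on the vertices, with eigenvalue
\begin{equation}\label{eq:kaa}
f(0)-af(T)+(a-1)f(2T).
\end{equation}
This must be nonnegative, so $f(T)-f(2T)\le f(0)/(a-1)=O(e^{-h_0T})$. On the other hand, for $0<\lambda_1<\lambda_2<h_0$,
\[
f(T)-f(2T)\ge\mu([\lambda_1,\lambda_2])\,e^{-\lambda_2T}(1-e^{-\lambda_1T}).
\]
Letting $T\to\infty$ shows that $\mu([\lambda_1,\lambda_2])=0$.
\end{proof}

\begin{remark}
For $f(t)=e^{-\lambda t}$ and $\rho=e^{-\lambda T}$, the eigenvalue \eqref{eq:kaa} is $(1-\rho)(1-(a-1)\rho)$. It is negative for every $\lambda$ strictly between zero and the entropy. So Theorem \ref{thm:main} gives the exact range of validity on $K_{a,a}$.
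\end{remark}

\subsection{Distances in Sparse Random Graphs}

Let $G\sim G(n,c/n)$ and $r=\lfloor L/3\rfloor$. Define the growth factor of a vertex by $w(u)=c^{-r}Z_r(u)$. Let $X$ be the limit of $c^{-t}$ times the size of generation $t$ in a Poisson$(c)$ Galton--Watson tree, and let $X'$ be an independent copy.

The support of $X$ is $[0,\infty)$. To see this, note that $\E X=1$, so the support contains some $x_0>0$. Generation $t$ has any given size $k$ with positive probability, and $X$ is then $c^{-t}$ times a sum of $k$ independent copies of $X$. So the support contains the dense set of numbers $kc^{-t}x_0$.

The numbers $\kappa_n=c^{L+1}/((c-1)n)$ lie in $[\frac1{c-1},\frac c{c-1}]$. To prove that an event has high probability, it suffices to do so along every subsequence on which $\kappa_n$ converges. We therefore assume that $\kappa_n\to\kappa>0$. For a function $g$ and an integer $j$, put
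\[
T_{n,j}(g)=\frac1{n^2}\sum_{u,v}g(w(u))\,g(w(v))\,\mathbf 1[d(u,v)\le L+j].
\]
The distribution of a single distance is well known \cite{EHH08,RW10}. We need the following weighted law of large numbers.

\begin{lemma}\label{lem:dist}
For every fixed $j\in\mathbb Z$ and bounded Lipschitz $g$, in probability,
\[
T_{n,j}(g)\to\E\big[g(X)g(X')\big(1-e^{-\kappa c^jXX'}\big)\big].
\]
\end{lemma}

\begin{proof}
By Fact \ref{fact:er}(c) and Lemma \ref{lem:growth}(b) with $R$ large, the empirical distribution of $w$ converges weakly, in probability, to the law of $X$. Define
\[
\xi(u,v)=g(w(v))\Big(\mathbf 1[d(u,v)>L+j]-e^{-\kappa c^jw(u)w(v)}\Big).
\]
It remains to show that $n^{-2}\sum_{u,v}g(w(u))\xi(u,v)\to0$ in probability. By Cauchy--Schwarz, it is enough to prove that $\E[\xi(u,v_1)\xi(u,v_2)]\to0$ for independent uniform vertices $u,v_1,v_2$.

Let $s=L+j-r$. Let $I$ and $F$ be the sets of vertices at distance less than $s$ and exactly $s$ from $u$, and let $G'$ be the graph induced on $V\setminus I$. The event $\{I=I_0,F=F_0\}$ depends only on pairs of vertices that meet $I_0$. Its probability depends on $F_0$ only through $|F_0|$. Hence, given $u$, $I$ and $|F|$, the graph $G'$ is distributed as $G(n-|I|,c/n)$, and $F$ is an independent uniform subset of $V\setminus I$ of the given size.

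For $v_i\notin I$, let $B_i$ be the ball of radius $r$ around $v_i$ in $G'$, and let $w'(v_i)$ be the growth factor computed in $G'$. A shortest path from $u$ to $v_i$ reaches $F$ after $s$ steps and then stays outside $I$. Therefore
\[
d(u,v_i)>L+j\iff B_i\cap F=\emptyset.
\]
Let $\mathcal E$ be the event that $v_1,v_2\notin I$, that $B_1\cap B_2=\emptyset$, and that $I,F,B_1,B_2$ all have size at most $n^{3/4}$. Since $c^s$ and $c^{2r}$ are $O(n^{2/3})$ for fixed $j$, Lemma \ref{lem:growth}(a) shows that $\mathcal E$ has high probability.

The following three quantities tend to zero in probability:
\[
c^{-s}|F|-w(u),\qquad c^{-r}|B_i|-\tfrac c{c-1}w'(v_i),\qquad w'(v_i)-w(v_i).
\]
For the first, this is Lemma \ref{lem:growth}(b). For the second, apply the lemma in $G'$ to each of the spheres that make up $B_i$, and sum the geometric series. For the third, fix $R$. The radius $R$ balls around $v_i$ in $G$ and $G'$ agree unless $d(u,v_i)\le s+R$, which has probability $o(1)$. Apply Lemma \ref{lem:growth}(b) in both graphs and let $R\to\infty$.

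The growth factors have bounded means, and $c^{s+r+1}/((c-1)n)=\kappa_nc^j$. So at a cost of $o(1)$ in the expectation, we may restrict to $\mathcal E$ and replace $\xi(u,v_i)$ by
\[
\xi_i'=g(w'(v_i))\Big(\mathbf 1[B_i\cap F=\emptyset]-e^{-|F||B_i|/n}\Big).
\]
Condition on $u,v_1,v_2,I,|F|$ and $G'$, which determine $\mathcal E$. On $\mathcal E$, for each of the sets $B=B_1,B_2,B_1\cup B_2$, the probability that $F$ misses $B$ is
\[
\prod_{i=0}^{|F|-1}\Big(1-\frac{|B|}{n-|I|-i}\Big)=e^{-(1+O(n^{-1/4}))|F||B|/n}=e^{-|F||B|/n}+o(1),
\]
uniformly. Since $|B_1\cup B_2|=|B_1|+|B_2|$, expanding the product shows that the conditional expectation of $\xi'_1\xi'_2$ is $o(1)$.
\end{proof}

Summing the limits in Lemma \ref{lem:dist} over $j$ will lead to the function
\[
\psi_\rho(y)=(1-\rho)\sum_{j\in\mathbb Z}\rho^j\big(1-e^{-c^jy}\big),\qquad 1/c<\rho<1.
\]
The series converges locally uniformly, so $\psi_\rho$ is continuous and positive on $(0,\infty)$.

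\begin{lemma}\label{lem:osc}
For each $\rho\in(1/c,1)$ there is a bounded Lipschitz $g$ with $\E[g(X)g(X')\psi_\rho(\kappa XX')]<0$.
\end{lemma}

\begin{proof}
Define $a\in(0,1)$ by $c^a=1/\rho$, and put $P(t)=e^{-at}\psi_\rho(e^t)$. Shifting the index of summation gives $\psi_\rho(cy)=\psi_\rho(y)/\rho$, so $P$ has period $\log c$. With $\omega=2\pi/\log c$ and $z=a+i\omega$,
\begin{equation}\label{eq:gamma}
\int_0^{\log c}P(t)e^{-i\omega t}\,dt=(1-\rho)\int_0^\infty(1-e^{-y})\,y^{-z-1}\,dy=(1-\rho)\frac{\Gamma(1-z)}z\ne0.
\end{equation}
So $P$ is not constant. A convex periodic function is constant, and a continuous midpoint convex function is convex. Hence $\log P$ is not midpoint convex, and neither is $t\mapsto\log\psi_\rho(e^t)$. This gives $w_1,w_2>0$ with
\[
\psi_\rho(\kappa w_1w_2)^2>\psi_\rho(\kappa w_1^2)\,\psi_\rho(\kappa w_2^2).
\]
Thus $\sum_{i,j\le2}x_ix_j\psi_\rho(\kappa w_iw_j)<0$ for some $x_1,x_2\in\R$. Since $w_i$ lies in the support of $X$, there are nonnegative Lipschitz functions $g_i$ with $\E g_i(X)=1$ that are supported arbitrarily close to $w_i$. By continuity of $\psi_\rho$, we can take $g=x_1g_1+x_2g_2$.
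\end{proof}

\subsection{Negative Eigenvalues Below the Threshold}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:intro2}]
\emph{Case $q\le1$.} Put $\beta_0=(1-\epsilon/2)\log c$, so that $(1-\epsilon)\lambda^*\le\beta_0L^{1-q}$ for large $n$. By Fact \ref{fact:schur}, it suffices to treat $\lambda=\beta L^{1-q}$ simultaneously for all $\beta\in[\beta_0/2,\beta_0]$. Write $f(t)=e^{-\lambda t^q}$ and $\rho=e^{-q\beta}\in(1/c,1)$.

Fix a bounded Lipschitz $g$ and let $\x_u=g(w(u))$. Since $f(d)=\sum_{t\ge d}(f(t)-f(t+1))$,
\begin{equation}\label{eq:Q}
Q_n(g,\beta):=\frac{\x^T\bK\x}{n^2f(L)}=\sum_{j\ge-L}b_{n,j}\,T_{n,j}(g),\qquad b_{n,j}=\frac{f(L+j)-f(L+j+1)}{f(L)}.
\end{equation}
For fixed $j$ we have $f(L+j)/f(L)\to\rho^j$, so $b_{n,j}\to(1-\rho)\rho^j$ uniformly in $\beta$.

We next bound the two tails of \eqref{eq:Q}. The terms with $j\ge J$ contribute at most $\|g\|_\infty^2f(L+J)/f(L)$, which is at most $\|g\|_\infty^2e^{-q\beta_0J/2}+o(1)$. For $j<0$, the inequality $(1-y)^q\ge1-y$ on $[0,1]$ gives $b_{n,j}\le e^{\beta_0|j|}$. Also $|T_{n,j}(g)|\le\|g\|_\infty^2T_{n,j}(1)$, and $\E T_{n,j}(1)=O(c^j)$ by Lemma \ref{lem:growth}(a). Hence
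\[
\E\sup_\beta\sum_{j\le-J}b_{n,j}|T_{n,j}(g)|\le O(\|g\|_\infty^2)\sum_{i\ge J}(e^{\beta_0}/c)^i,
\]
which tends to zero as $J\to\infty$ because $e^{\beta_0}<c$.

By Lemma \ref{lem:dist} and these tail bounds, $Q_n(g,\beta)$ converges in probability, uniformly in $\beta$, to
\[
Q(g,\beta)=\sum_{j\in\mathbb Z}(1-\rho)\rho^j\,\E\big[g(X)g(X')\big(1-e^{-\kappa c^jXX'}\big)\big]=\E\big[g(X)g(X')\psi_\rho(\kappa XX')\big].
\]
The $j$th expectation is at most $\|g\|_\infty^2\min\{1,\kappa c^j\}$ in absolute value. So the series converges uniformly, and $Q(g,\beta)$ is continuous in $\beta$. By Lemma \ref{lem:osc} and compactness of $[\beta_0/2,\beta_0]$, there are $\delta>0$ and finitely many functions $g_i$ such that $\min_iQ(g_i,\beta)\le-\delta$ for every $\beta$. With high probability, then, $\min_iQ_n(g_i,\beta)<0$ for every $\beta$, and $\bK$ has a negative eigenvalue.

\emph{Case $q>1$.} The expected number of triangles in $G$ is bounded. By Fact \ref{fact:er}(b), with high probability a vertex of maximum degree is therefore the center of an induced star with $k\ge e^{2\lambda^*-\epsilon}$ leaves. Distinct leaves are at distance two. Let $\x$ equal $1$ on the leaves, $-ke^{-\lambda}$ at the center, and zero elsewhere. Then
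\[
\x^T\bK\x=k+k(k-1)e^{-2^q\lambda}-k^2e^{-2\lambda}\le k\Big(1-ke^{-2\lambda}\big(1-e^{-(2^q-2)\lambda}\big)\Big).
\]
For $\frac12(\lambda^*-\epsilon)\le\lambda\le\lambda^*-\epsilon$, the right side is at most $k(1-e^{\epsilon}+o(1))<0$. Fact \ref{fact:schur} covers all smaller $\lambda$.
\end{proof}

\begin{remark}
For $q\le1$ the lower bound is asymptotic. The oscillation in \eqref{eq:gamma} contains a factor of roughly $e^{-\pi^2/\log c}$, so for small $c$ the negative direction that we exhibit appears only at very large $n$. Theorems \ref{thm:main} and \ref{thm:class} involve no asymptotics.
\end{remark}

\section{Conclusion and Future Work}

We have shown that the exponential kernel of the shortest path distance is positive definite on every network once $\lambda$ exceeds the entropy. This determines the distance kernels that are valid under an entropy bound. It also supplies the critical case $q=1$ of the sharp thresholds on sparse random graphs. Several questions remain.

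\begin{enumerate}
\item On a random $D$-regular graph, Theorem \ref{thm:main} gives positive definiteness for $\lambda>\log(D-1)$. Our lower bound does not apply, since the growth factor is then asymptotically constant. It also does not apply to continuously distributed edge lengths, since it relies on distances being integers. What are the thresholds in these models?
\item The entropy bound is not exact on every network. Two cycles glued at a point have positive entropy, yet $e^{-\lambda d}$ is valid on them for all $\lambda$ \cite{AMR20}. The proof of Theorem \ref{thm:main} works with any positive definite matrix in place of $\bH$ for which Lemma \ref{lem:max} holds. How much can be gained by optimizing over such matrices?
\item The kernels of Theorem \ref{thm:manifold} are unbounded. Which bounded functions of the distance, other than constants, are valid on all closed manifolds of a given dimension with nonnegative Ricci curvature?
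\end{enumerate}

\end{document}
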